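# Optimal and Greedy Sensor Selection in Gaussian Networks: The Exact Error Near the Critical Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing $K$ out of $n$ sensors with independent isotropic Gaussian measurement vectors and noise variance $\sigma^2$ to estimate an $m$-dimensional state. We let $m\to\infty$, with $n\ge 2K$ polynomial in $m$ and a prior covariance of bounded condition number. Put $L=\log\binom nK$. When $0\le K-m=O(\sqrt L)$ and the signal-to-noise ratio (SNR) is of order $m^2/L$, we find the minimum mean-square error (MSE) over all subsets, including its leading constant. In the same regime, every forward greedy rule, randomized or not, has asymptotically the MSE of a subset chosen blindly. This remains true for batches of $o(m)$ sensors followed by $o(m)$ arbitrary swaps, and for suitably rounded polynomials of degree up to $\sqrt m/\log^6m$. The approximation ratio of greedy selection therefore converges to an explicit constant larger than one. If instead $K=m$, $n/m\to\infty$ and $\mathrm{SNR}\ge m^2$, the optimal MSE is $(3\sqrt3/8+o(1))\sigma^2m^2/\sqrt L$, and greedy rules that add one sensor at a time miss it by a factor of at least $\sqrt m/\log^4m$.

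## I. Introduction

A fusion center that can query only part of a sensor network must decide which measurements to use. For a Kalman filter the natural criterion is the MSE, and minimizing it over subsets of a given size is NP-hard. The standard remedies are convex relaxation [2] and greedy selection [3].

Hashemi, Ghasemi, Vikalo and Topcu [1] adapted the stochastic greedy method of [4] to the MSE and studied it on networks with random measurement vectors. Their guarantee, like those of [5]–[7], rests on weak submodularity and concerns the *reduction* of the MSE from its prior value. It says little about the error that remains when the sensors are accurate. Mussmann [8] recently bounded the ratio between the greedy and optimal MSE by a quantity of the order of the SNR, and showed that this is tight on a structured example. Rounding a convex relaxation gives a factor $1+\epsilon$ when the budget is large compared with the effective dimension [9], [10], and a factor $m$ for $K=m$ without a prior [9].

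These results do not tell us the optimal MSE of a random network, or how close greedy selection comes to it. Related work on extremal submatrices concerns the least singular value. Examples are the conjecture of [11] on the best square submatrix and the analysis in [12] of the worst square submatrix of a Gaussian matrix.

In this paper we answer both questions for the Gaussian model of [1], with a well-conditioned prior, in a critical window where $K$ is close to $m$ and the SNR is high. To leading order, the optimum is what it would be if the $\binom nK$ subsets had independent errors, as in the random energy model [13]. Greedy rules obtain none of this gain. For instance, let $K=m$ and $m^2/(L\cdot\mathrm{SNR})\to\nu\in(0,\infty)$. Then, in probability,

$$
\frac{\mathrm{MSE}_{\rm greedy}}{\mathrm{MSE}_{\rm opt}}\longrightarrow
\begin{cases}
\dfrac43\sqrt{\dfrac{4+2\nu}{3\nu}},&\nu\le4,\\[3mm]
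\left(1-\dfrac1{2\sqrt\nu}\right)^{-1},&\nu\ge4 .
\end{cases}\tag{1}
$$

In this regime the bound of [8] is of order $m^2/L$, which diverges.

Several of our tools are borrowed. We use a weighted second moment [14] and amplify it by concentration, as in [15]. We analyze a tilted Wishart law through loop equations [16]; tilts by the trace of the inverse were studied in [17], [18]. The greedy analysis follows a resolvent along a characteristic, as in [19]. The result on polynomials is inspired by [20] and by the conditional argument of Mallarapu and Sellke [21]. The main new steps are a decorrelation bound for overlapping sensor sets (Lemma 2) and a deterministic tracking lemma that tolerates adaptive choices (Lemma 3).

Section II sets up the model. Section III computes the optimum, and Section IV analyzes greedy and low-degree selection. Section V treats the Kalman recursion, and Section VI concludes.

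**Notation:** $[n]=\{1,\dots,n\}$, logarithms are natural, and $\|\cdot\|_F$ is the Frobenius norm. A scalar added to a matrix stands for that multiple of the identity. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ do not depend on $m$.

## II. System Model and Problem Formulation

### A. System model

The state $\mathbf x\in\mathbb R^m$ has a Gaussian prior with deterministic covariance $\mathbf P$. Sensor $j\in[n]$ reports $\mathbf h_j^\top\mathbf x$ plus independent $\mathcal N(0,\sigma^2)$ noise. The vectors $\mathbf h_j\sim\mathcal N(0,\mathbf I_m/m)$ are independent and known to the fusion center. For a set $S$ of $K$ sensors,

$$
\mathrm{MSE}(S)=\mathrm{Tr}\Big(\mathbf P^{-1}+\sigma^{-2}\sum_{j\in S}\mathbf h_j\mathbf h_j^\top\Big)^{-1}=m\sigma^2\,\mathrm{Tr}(\boldsymbol\Gamma+\mathbf W_S)^{-1}.
$$

Here $\mathbf G$ is the standard Gaussian matrix with rows $\sqrt m\,\mathbf h_j^\top$, $\mathbf G_S$ is its submatrix with rows in $S$, $\mathbf W_S=\mathbf G_S^\top\mathbf G_S$, and $\boldsymbol\Gamma=m\sigma^2\mathbf P^{-1}$. We write

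$$
d=K-m,\qquad \tau=\tfrac1m\mathrm{Tr}\,\boldsymbol\Gamma,\qquad \mathrm{SNR}=m/\tau,\qquad T_w(S)=\mathrm{Tr}(w+\mathbf W_S)^{-1}.
$$

If $\mathbf P=p\mathbf I$, then $\mathrm{SNR}=p/\sigma^2$.

**Standing assumptions.** Throughout, $0\le d\le m$, $2K\le n\le m^{O(1)}$, and the condition number of $\mathbf P$ is at most a constant $\kappa$. Since $K\log(n/K)\le L\le K\log(en/K)$, we have $cm\le L\le Cm\log m$.

**Definition 1.** The system is in the *critical window* with parameters $\alpha,\nu\in[0,\infty)$ if

$$
d/\sqrt L\to\alpha,\qquad m\tau/L\to\nu .
$$

The *normalized error* and its isotropic counterpart are

$$
\mathcal E(S)=\frac{\sqrt L}{\sigma^2m^2}\,\mathrm{MSE}(S),\qquad X(S)=\frac{\sqrt L}{m}\,T_\tau(S).
$$

In this window the prior matters only through $\tau$.

**Proposition 1.** *In the critical window with $\nu>0$, w.h.p. and uniformly over all $K$-sets $S$,*

$$
\tau T_\tau(S)=o(m),\qquad |\mathcal E(S)-X(S)|\le o(1)\,(1+X(S)).
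$$

*Proof.* See Appendix A. ∎

### B. Concentration inequalities

We use the following standard facts.

* **(F1)** [22] If $f$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2\lambda^2/2}$ for all real $s$. If $f$ is a $\lambda$-Lipschitz function, in Frobenius norm, of a Haar matrix in $SO(m)$, then $\Pr\{f>\mathbb Ef+s\}\le e^{-cms^2/\lambda^2}$ for $s>0$.
* **(F2)** [23] For $r\le m$, the least singular value of an $r\times m$ standard Gaussian matrix is below $\sqrt m-\sqrt r-s$ with probability at most $e^{-s^2/2}$.
* **(F3)** [24] If $\mathbf a$ is standard Gaussian and $0\preceq\mathbf B\preceq\mathbf I$, then with probability at least $1-2e^{-s}$,

$$
|\mathbf a^\top\mathbf B\mathbf a-\mathrm{Tr}\,\mathbf B|\le2\sqrt{s\,\mathrm{Tr}\,\mathbf B}+2s.\tag{2}
$$

Also, $\|\nabla_{\mathbf G}T_w\|_F^2=4\,\mathrm{Tr}\,\mathbf W_S(w+\mathbf W_S)^{-4}\le4T_w/w^2$. Hence

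$$
\sqrt{T_w(S)}\ \text{ is a }(1/w)\text{-Lipschitz function of }\mathbf G.\tag{3}
$$

## III. The Optimal Mean-Square Error

The answer is expressed through the curve

$$
\{(u,\theta):\ u\ge0,\ \ 0\le\theta\le1,\ \ 2u\theta=\alpha\},
$$

which starts at $(\alpha/2,1)$. For $\alpha>0$ it is an arc of a hyperbola. For $\alpha=0$ it is the segment $u=0$ followed by the ray $\theta=0$. On the curve define

$$
\begin{aligned}
b&=2(1-\theta)(u^2+\nu)^{3/2},\\
\varphi&=\frac{\theta}{u+\sqrt{u^2+\nu}}+\frac{3(1-\theta)}{4\sqrt{u^2+\nu}},\\
I&=\frac{\nu(1-\theta)^2}{4}+u^2\Big[\frac{(1-\theta)(3-7\theta)}4-\theta^2\log\theta\Big],
\end{aligned}\tag{4}
$$

with $0\log0=0$. Each $b>0$ corresponds to exactly one point of the curve, so we may write $\varphi(b)$ and $I(b)$. For $\alpha>0$, differentiation along the curve gives

$$
\frac{d\varphi}{du}=-\frac{\theta}{4u\sqrt{u^2+\nu}}-\frac{3(1-\theta)u}{4(u^2+\nu)^{3/2}}<0,\qquad dI=-b\,d\varphi .
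$$

For $\alpha=0$, the relations $d\varphi<0$ and $dI=-b\,d\varphi$ are immediate on each piece where $b>0$. Thus $\varphi$ is continuous and strictly decreasing, $I$ increases strictly from $0$ to $\infty$, and

$$
\int_0^b\varphi=I(b)+b\varphi(b).\tag{5}
$$

Let $b_*$ be the solution of $I(b_*)=1$, and set

$$
\mathcal E_*(\alpha,\nu)=\varphi(b_*),\qquad \mathcal E_0(\alpha,\nu)=\varphi(0+)=\frac{2}{\alpha+\sqrt{\alpha^2+4\nu}} .
$$

Then $\mathcal E_*<\mathcal E_0$. Moreover, $\mathcal E_*(\alpha,\nu)\to\mathcal E_*(\alpha,0)$ as $\nu\downarrow0$. Indeed, the points with $I=1$ stay bounded, and for $\nu=0$ that point is unique and has $u>0$.

We need two lemmas about one fixed $K$-set. In both, $d/\sqrt L\to\alpha$ and $m\tau/L\to\nu$, and we assume that **either $\nu>0$ or $\tau=0$**. For fixed $b>0$ let

$$
\beta=\frac{bL^{3/2}}m,\qquad \Lambda=\frac{e^{-\beta T_\tau}}{\mathbb Ee^{-\beta T_\tau}}=\frac{e^{-bLX}}{\mathbb Ee^{-bLX}} .
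$$

Let $\Pr_b$ be the law with density $\Lambda$ relative to the Gaussian law.

**Lemma 1.** *Under $\Pr_b$, $X\to\varphi(b)$ in probability. Moreover,*

$$
-L^{-1}\log\mathbb Ee^{-bLX}\to I(b)+b\varphi(b).
$$

*Proof.* See Appendix B. ∎

The tilt favors an event of probability $e^{-\Theta(L)}$. The next lemma shows that it is nevertheless barely visible once a constant fraction of the rows is hidden.

**Lemma 2.** *Let $\Lambda_r$ be the conditional expectation of $\Lambda$ given $r$ of the $K$ rows. For each $\gamma\in(0,1)$ there is a constant $C$ such that, uniformly in $r\le(1-\gamma)m$,*

$$
\mathbb E\Lambda_r^2\le(1+o(1))\exp(CrL^2/m^3).
$$

*Proof.* See Appendix C. ∎

**Theorem 1.** *In the critical window, suppose that $\nu>0$ or $n/m\to\infty$. Then*

$$
\min_{|S|=K}\mathcal E(S)\to\mathcal E_*(\alpha,\nu)\quad\text{in probability.}
$$

*Proof.* We first prove the statement for $X$ in place of $\mathcal E$, in two cases: $\nu>0$; and $\tau=0$ with $n/m\to\infty$.

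*Lower bound.* For $b>b_*$, Markov's inequality and Lemma 1 give

$$
\Pr\{X(S)\le\varphi(b)\}\le e^{bL\varphi(b)}\,\mathbb Ee^{-bLX}=e^{-(I(b)+o(1))L}.
$$

There are $e^L$ sets and $I(b)>1$. Hence $\min_SX(S)>\varphi(b)$ w.h.p., and we let $b\downarrow b_*$.

*Upper bound.* Fix $b<b_*$ and write $I(b)=1-2\eta$. Fix $0<\epsilon<\eta/(2b)$ and put

$$
Y_S=\Lambda(\mathbf G_S)\,\mathbb 1\{|X(S)-\varphi(b)|\le\epsilon\},\qquad Z=e^{-L}\sum_{|S|=K}Y_S .
$$

By Lemma 1, $\mathbb EZ\to1$, and $Y_S\le e^{(1-\eta)L}$ for large $m$. If $|S\cap S'|=r$, the two matrices are independent given their shared rows. Therefore

$$
\mathbb E\,Y_SY_{S'}\le\min\{\mathbb E\Lambda_r^2,\ e^{(1-\eta)L}\}.
$$

Consider first the overlaps $r>(1-\gamma)m$. Then $|S'\setminus S|\le2\gamma m$ for large $m$. For a given $S$, the number of such $S'$ is at most $(en/(2\gamma m))^{4\gamma m}$. Since $L\ge m\log(n/K)$ and $n\ge2K$, this is at most $e^{\eta L/2}$ when $\gamma$ is a small enough constant. These pairs contribute at most $e^{-\eta L/2}$ to $\mathbb EZ^2$.

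For the other pairs we use Lemma 2 with $s=CL^2/m^3=o(1)$. The overlap of two uniform $K$-sets is hypergeometric, and its moment generating function is at most that of the binomial law with parameters $K$ and $K/n$ [25]. Thus

$$
\mathbb EZ^2\le(1+o(1))\Big(1+\frac Kn(e^s-1)\Big)^K+o(1)\le(1+o(1))\exp\Big(C\frac Kn\log^2\frac{en}K\Big).
$$

Now use $\Pr\{Z>0\}\ge(\mathbb EZ)^2/\mathbb EZ^2$. The probability that $\min_SX(S)\le\varphi(b)+\epsilon$ is bounded away from zero, and it tends to one if $n/m\to\infty$.

If $\nu>0$, then $\tau\ge c$, and (3) shows that $\min_S\sqrt{X(S)}$ has Lipschitz constant $o(1)$. By (F1) it is w.h.p. within $o(1)$ of its mean. The positive probability above then forces $\min_SX(S)\le\varphi(b)+2\epsilon$ w.h.p. In both cases we let $\epsilon\downarrow0$ and $b\uparrow b_*$.

*Passing to $\mathcal E$.* If $\nu>0$, apply Proposition 1. If $\nu=0$, fix $\nu'>0$ and put $w=\nu'L/m$. For large $m$ we have $\boldsymbol\Gamma\preceq\kappa\tau\mathbf I\preceq w\mathbf I$, so

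$$
T_w(S)\le\mathrm{Tr}(\boldsymbol\Gamma+\mathbf W_S)^{-1}\le T_0(S).
$$

The two cases already proved place $\min_S\mathcal E(S)$ between $\mathcal E_*(\alpha,\nu')-o(1)$ and $\mathcal E_*(\alpha,0)+o(1)$. Letting $\nu'\downarrow0$ finishes the proof. ∎

Solving $I=1$ for $\alpha=0$ gives a closed form.

**Corollary 1.1.** *Under the assumptions of Theorem 1 with $\alpha=0$, the optimal normalized error converges to*

$$
\mathcal E_*(0,\nu)=\begin{cases}\dfrac34\sqrt{\dfrac3{4+2\nu}},&0\le\nu\le4,\\[3mm]\dfrac1{\sqrt\nu}-\dfrac1{2\nu},&\nu\ge4.\end{cases}
$$

*Remark 1:* The convex relaxation does not see this value. Giving every sensor the weight $K/n$ yields an expected relaxed MSE of at most $m\sigma^2\frac nK\frac m{n-m-1}=O(m\sigma^2)$. After normalization this tends to zero.

## IV. Greedy Sensor Selection

**Definition 2.** An *$\ell$-greedy rule* starts from the empty set and adds sensors in rounds until it has $K$ of them. In each round it lists candidate batches of between $1$ and $\ell$ unselected sensors, scores each batch, and adds the batch with the highest score. Ties are broken in a fixed order. The list and the scores may depend on $\mathbf P$, $\sigma$, an independent random seed, and the sensors already selected together with their vectors. The score of a batch may also depend on the indices and vectors in that batch.

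The scores are otherwise arbitrary. The randomized algorithm of [1], with any sample size, is $1$-greedy. So are the classical greedy algorithms for the MSE and for the log-determinant.

### A. A tracking lemma

Fix a regularization level $0<w=O(m)$, and let $D$ be the positive root of

$$
D(D-d)=w(m+D).\tag{6}
$$

Then $D=O(m)$. Call $w$ *admissible* if $D\to\infty$ and $D-d\ge c_0D$ for a constant $c_0>0$.

We read a $K\times m$ matrix as a sequence $\mathbf a_1,\dots,\mathbf a_{N'}\in\mathbb R^N$ in one of two ways:

* by rows, with $(N,N',D_0)=(m,K,D)$;
* by columns, with $(N,N',D_0)=(K,m,D-d)$.

In either case put

$$
v_i=N+D_0-i,\qquad z_i=\frac{D_0v_i}{N+D_0},\qquad \mathbf C_i=z_i\Big(z_i+\sum_{j<i}\mathbf a_j\mathbf a_j^\top\Big)^{-1}.
$$

By (6), $z_{N'}=w$. Also $v_{N'}\ge c_0D$.

The *surprise* $s_i$ is the least $s\ge0$ for which $\mathbf a_i$ satisfies (2) with both $\mathbf B=\mathbf C_i$ and $\mathbf B=\mathbf C_i-\mathbf C_i^2$. For $U=2^jv_{N'}$, $j\ge0$, *block $U$* consists of the indices $i$ with $U\le v_i<2U$. There are $O(\log m)$ nonempty blocks, and at most $2U$ indices lie in or after block $U$.

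If $\mathbf a_i$ is standard Gaussian and independent of its predecessors, (F3) gives $\Pr\{s_i>s\mid\text{past}\}\le4e^{-s}$. Hence $\mathbb E[e^{s_i/2}\mid\text{past}]\le5$. If this holds throughout block $U$, then

$$
\Pr\Big\{\sum_{i\in\text{block }U}s_i>y\Big\}\le5^{2U}e^{-y/2}.\tag{7}
$$

**Lemma 3.** *Let $w$ be admissible, $p=o(D/\log^2m)$ and $q=o(D^2)$. Suppose that the rows or the columns of $\mathbf G_S$, in some order, satisfy*

$$
\sum_{i\in\text{block }U}s_i\le pU+q\qquad\text{for every block }U.\tag{8}
$$

*Then $T_w(S)=(1+o(1))\,m/D$, uniformly over all such matrices.*

*Proof.* See Appendix D. ∎

### B. Performance of greedy rules

**Theorem 2.** *In the critical window, let $\ell=o(m)$. Let $\mathcal S$ be the family of all $K$-sets obtained from the output of an $\ell$-greedy rule by replacing at most $\ell$ sensors.*

1. *If $\nu>0$, then $\max_{S\in\mathcal S}|\mathcal E(S)-\mathcal E_0(\alpha,\nu)|\to0$ in probability.*
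2. *If $\nu=0$, then w.h.p. $\min_{S\in\mathcal S}\mathcal E(S)$ exceeds any fixed number below $1/\alpha$, where $1/0=\infty$.*

*Proof.* We first prove a claim that holds for every $1\le\ell\le K$ and every admissible $w$, inside or outside the window: w.h.p. the rows of every $S\in\mathcal S$ satisfy (8) with

$$
p=12\log n,\qquad q=6\ell\log(en/\ell).\tag{9}
$$

For a set $B$ of sensors, the *run without $B$* uses the same rule and seed but discards every candidate batch that meets $B$. It stops if no batch remains. This run never looks at the vectors in $B$. It agrees with the true run until the true run selects a member of $B$, because deleting losing candidates does not change the winner.

Order each $S\in\mathcal S$ by listing the surviving greedy choices in the order of their selection, followed by the replacements. Fix a block $U$. Let $B$ be the ordered tuple of sensors in that block, and let $A$ be the set of sensors before it. Let $J$ be the set selected by the true run before the first round that selects a member of $B$. If there is no such round, let $J$ be the whole output.

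The set $J\setminus A$ contains only replaced sensors. The set $A\setminus J$ contains only replacements and members of one batch. Hence $E=A\triangle J$ has at most $3\ell$ elements. Moreover, $J$ consists of the first $|J|$ choices of the run without $B$.

There are at most $n^{2U}(K+1)(en/\ell)^{3\ell}$ possible triples $(B,|J|,E)$. A fixed triple determines a candidate for $A$ as a function of the seed and the vectors outside $B$. We discard the candidate if it has the wrong size or meets $B$. Otherwise the vectors in $B$ are independent of those in the candidate, and (7) applies. By a union bound, (8) fails on block $U$ for some $S\in\mathcal S$ with probability at most

$$
n^{2U}(K+1)(en/\ell)^{3\ell}\,5^{2U}e^{-(pU+q)/2}\le n^{-U}.
$$

Summing over the blocks proves the claim.

Now let $\nu>0$ and take $w=\tau$. Equation (6) gives $D/\sqrt L\to1/\mathcal E_0>\alpha$, so $w$ is admissible. Since $\ell=o(m)$, we have $q=o(L)=o(D^2)$. Lemma 3 yields $X(S)\to\mathcal E_0$ uniformly on $\mathcal S$, and Proposition 1 gives the first statement.

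If $\nu=0$, take $w=\nu'L/m$ for a fixed $\nu'>0$. Then $\boldsymbol\Gamma\preceq w\mathbf I$ for large $m$, so $\mathcal E(S)\ge\mathcal E_0(\alpha,\nu')-o(1)$ on $\mathcal S$. Let $\nu'\downarrow0$. ∎

*Remark 2:* Taking the first $K$ sensors is a $1$-greedy rule. For $\nu>0$, therefore, $\mathcal E_0$ is the error of blind selection, and the approximation ratio of every rule in Theorem 2 converges to $\mathcal E_0/\mathcal E_*>1$. With Corollary 1.1 this gives (1).

**Corollary 2.1.** *Let $K=m$, $n/m\to\infty$ and $\mathrm{SNR}\ge m^2$. For every $1$-greedy rule, w.h.p.*

$$
\mathrm{MSE}_{\rm opt}=\Big(\frac{3\sqrt3}8+o(1)\Big)\frac{\sigma^2m^2}{\sqrt L},\qquad \mathrm{MSE}_{\rm greedy}\ge(1-o(1))\frac{\sigma^2m^2}{\log^4m}.
$$

*Proof.* Here $\tau\le1/m$, so $\alpha=\nu=0$ and Corollary 1.1 gives the first formula. For the second, choose $w$ so that $D=\log^4m$. Then $\boldsymbol\Gamma\preceq w\mathbf I$ for large $m$, and Lemma 3 applies with (9) and $\ell=1$. ∎

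At a fixed SNR the situation is different.

**Corollary 2.2.** *If $\mathbf P$ is a multiple of the identity and the SNR is constant, then w.h.p. all $K$-sets have the same MSE up to a factor $1+o(1)$.*

*Proof.* Take $w=\tau=\Theta(m)$. By (6), $D-d\ge w$ and $D=\Theta(m)$, so $w$ is admissible. With $\ell=K$ the family $\mathcal S$ contains every $K$-set, and (9) gives $q=O(L)=o(D^2)$. Apply Lemma 3. ∎

Thus, at a fixed SNR and with an isotropic prior, close agreement between two selection methods on a large Gaussian network is no evidence that either selects well.

### C. Low-degree selection

Low-degree polynomials are a common model of efficient algorithms for random optimization problems [20], [21]. They meet the same barrier.

**Theorem 3.** *In the critical window, let $\Psi:\mathbb R^{n\times m}\to\mathbb R^n$ be a polynomial map of degree at most $\Delta=\sqrt m/\log^6m$ with $\mathbb E\|\Psi(\mathbf G)\|^2=O(m)$. Let $1\le\ell=o(m)$. Let $\mathcal S$ consist of the $K$-sets $S$ such that $|\Psi_j(\mathbf G)-\mathbb 1\{j\in S\}|\le1/3$ for all but $\ell$ indices $j$. Then both conclusions of Theorem 2 hold for $\mathcal S$ (vacuously when it is empty).*

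*Proof.* Take $w$ as in the proof of Theorem 2, so that $D=\Theta(\sqrt L)$. Read $\mathbf G_S$ by columns, in a uniformly random order that is common to all $S$. Let $\Psi^U$ be the conditional expectation of $\Psi$ given the order and the columns of $\mathbf G$ before block $U$.

In the Hoeffding decomposition with respect to the columns, $\Psi$ is an orthogonal sum of components that each involve at most $\Delta$ columns. Conditioning removes exactly the components that involve a hidden column, and at most $2U$ columns are hidden. Therefore

$$
\mathbb E\|\Psi-\Psi^U\|^2\le\frac{2U\Delta}{m}\,\mathbb E\|\Psi\|^2=O(U\Delta).
$$

By Markov's inequality, w.h.p. $\|\Psi-\Psi^U\|^2\le U\Delta\log^2m$ for all $O(\log m)$ blocks.

Suppose that $S\in\mathcal S$ and $\{j:\Psi_j^U>1/2\}$ disagree at an index that is not one of the $\ell$ exceptions. Then $|\Psi_j-\Psi_j^U|\ge1/6$. So on the event above, the two sets differ in at most $\ell+36U\Delta\log^2m$ places. It follows that $S$ belongs to a list, determined by the order and the columns before block $U$, of size at most

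$$
(en/\ell)^\ell\,(n+1)^{36U\Delta\log^2m}.
$$

Given those columns, (7) applies to each set in the list. A union bound gives (8) w.h.p. with $p=C\Delta\log^3m=o(D/\log^2m)$ and $q=2\ell\log(en/\ell)=o(D^2)$. The proof ends as that of Theorem 2. ∎

## V. Consequences for Kalman Filtering

Consider $\mathbf x_{k+1}=\mathbf A_k\mathbf x_k+\mathbf w_k$ with process noise covariance $\mathbf Q$. As in the random-network experiments of [1], the measurement vectors are drawn afresh at each step.

**Corollary 3.** *Suppose that $\mathbf A_k$, $\mathbf Q$, $\mathbf Q^{-1}$ and the initial covariance have bounded spectral norms, and that Definition 1 holds for $\mathbf P=\mathbf Q$ with $\nu>0$. At any fixed time $k\ge2$, the following hold w.h.p.*

1. *Every schedule, even one that knows all measurement vectors in advance, has normalized error at least $\mathcal E_*-o(1)$.*
2. *The schedule that minimizes the current MSE at each step has normalized error $\mathcal E_*+o(1)$.*
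3. *A schedule that uses an $o(m)$-greedy rule at each step has normalized error $\mathcal E_0+o(1)$.*

*Proof.* Every schedule has $\mathbf P_{k|k-1}\succeq\mathbf Q$, and the MSE is monotone in the prior covariance. Theorem 1 with $\mathbf P=\mathbf Q$ gives the first statement.

Up to a fixed time, all predicted covariances and their inverses are bounded, and $m\sigma^2=\Theta(\tau)$. Hence $\mathrm{Tr}\,\mathbf P_{k-1|k-1}=O(\tau T_\tau(S_{k-1}))=o(m)$ by Proposition 1. It follows that

$$
0\le\mathrm{Tr}\,\mathbf Q^{-1}-\mathrm{Tr}\,\mathbf P_{k|k-1}^{-1}\le C\,\mathrm{Tr}(\mathbf P_{k|k-1}-\mathbf Q)=o(m).
$$

So $\mathbf P_{k|k-1}$ has the same parameter $\nu$ as $\mathbf Q$. For the last two schedules it is independent of the vectors drawn at time $k$. We condition on it and apply Theorems 1 and 2. ∎

For example, with $K=m$ the limiting ratio of greedy to optimal error is $4/3$ at $\nu=4$, about $1.89$ at $\nu=1$, and about $4.99$ at $\nu=0.1$.

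## VI. Conclusion

We determined the optimal MSE of Gaussian sensor networks with a well-conditioned prior in the critical window. Selection lowers the error there by a constant factor or more. Forward greedy rules and the low-degree methods of Theorem 3 do not improve on blind selection to leading order.

Three questions remain open. Theorem 1 does not cover $\nu=0$ with $n/m$ bounded. Its proof relies on rotation invariance, so it does not cover Bernoulli measurement vectors. Finally, our barriers do not apply to every polynomial-time algorithm. In particular, they leave out backward elimination and exchange methods that replace a constant fraction of the sensors.

## Appendix A: Proof of Proposition 1

Take $w=m^{1/3}$, which exceeds $\tau=O(\log m)$. By (3), (F1) and a union bound, w.h.p. $\sqrt{T_w(S)}\le\sqrt{\mathbb ET_w}+2\sqrt L/w$ for all $S$. The function $w\mapsto wT_w$ is increasing, so the bound (11) of Appendix B, with $\beta=0$, gives

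$$
\tau T_\tau(S)\le wT_w(S)\le2(1+\sqrt{mw})+8L/w=o(m).
$$

Now fix $S$. By rotation invariance we may write $\mathbf W_S=\mathbf O\mathbf W\mathbf O^\top$, with $\mathbf W$ diagonal and $\mathbf O$ an independent Haar matrix in $SO(m)$. Put

$$
\mathbf R=(\tau+\mathbf W)^{-1},\qquad \mathbf E=\mathbf R^{1/2}\mathbf O^\top(\boldsymbol\Gamma-\tau)\mathbf O\,\mathbf R^{1/2}.
$$

The matrix $\boldsymbol\Gamma-\tau$ has trace zero and norm at most $\kappa\tau$. Each entry of $\mathbf O^\top(\boldsymbol\Gamma-\tau)\mathbf O$ therefore has second moment $O(\tau^2/m)$, and $\mathbb E[\|\mathbf E\|_F^2\mid\mathbf W]\le C(\tau T_\tau)^2/m$. Also, $\|\mathbf E\|_F$ is $2\kappa$-Lipschitz in $\mathbf O$. By (F1), with probability at least $1-e^{-2L}$,

$$
\|\mathbf E\|_F\le C\tau T_\tau/\sqrt m+C\sqrt{L/m}.
$$

This holds w.h.p. for all $S$ at once.

We have $\mathrm{Tr}(\boldsymbol\Gamma+\mathbf W_S)^{-1}=\mathrm{Tr}\,\mathbf R(\mathbf I+\mathbf E)^{-1}$, with $\mathbf I+\mathbf E\succeq\mathbf I/\kappa$ and $\|\mathbf R\|_F^2\le T_\tau/\tau$. Using $L/(m\tau)=O(1)$, we get

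$$
|\mathrm{Tr}(\boldsymbol\Gamma+\mathbf W_S)^{-1}-T_\tau|\le\kappa\|\mathbf R\|_F\|\mathbf E\|_F\le CT_\tau\sqrt{\tau T_\tau/m}+C\sqrt{T_\tau}.
$$

Multiplying by $\sqrt L/m=o(1)$ gives the claim. ∎

## Appendix B: Proof of Lemma 1

*Step 1: the loop equation.* Under $\Pr_b$, the eigenvalues of $\mathbf W_S$ have density

$$
\rho(\boldsymbol\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i\lambda_i^{(d-1)/2}\exp\Big(-\frac{\lambda_i}2-\frac\beta{\lambda_i+\tau}\Big).
$$

For $w>0$, let $\boldsymbol\omega$ be the vector field with entries $\lambda_i/(\lambda_i+w)$. A direct computation gives $\Xi:=2\,\mathrm{div}(\rho\boldsymbol\omega)/\rho=\Pi-T_w-m$, where

$$
\Pi=wT_w^2+\sum_i\frac w{(\lambda_i+w)^2}+(d+w)T_w+2\beta\sum_i\frac{\lambda_i}{(\lambda_i+w)(\lambda_i+\tau)^2}.
$$

Since $\rho\,\omega_i$ vanishes at $\lambda_i=0$, integration by parts yields

$$
\mathbb E_b\Xi=0,\qquad \mathbb E_b\Xi^2=-2\,\mathbb E_b[\boldsymbol\omega\cdot\nabla\Xi].\tag{10}
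$$

All terms of $\Pi$ are nonnegative, so $w(\mathbb E_bT_w)^2\le m+\mathbb E_bT_w$. Hence, for every $\beta\ge0$,

$$
\mathbb E_bT_w\le1/w+\sqrt{m/w}.\tag{11}
$$

Take $w=zL/m$ with $z>0$ fixed. Then $\mathbb E_bT_w=o(m)$ and $\mathbb E_b\Pi\le2m$. Along $\boldsymbol\omega$, each of $\lambda_i$, $\lambda_i+w$ and $\lambda_i+\tau$ has logarithmic derivative in $[0,1/w]$. Thus $|\boldsymbol\omega\cdot\nabla\Xi|\le4(\Pi+T_w)/w$, and (10) gives $\mathbb E_b\Xi^2=O(m/w)=o(m^2)$.

Put $\nu_m=m\tau/L$ and

$$
\mu_m=L^{-1/2}\sum_i\delta_{m\lambda_i/L},\qquad t_m(z)=\int\frac{d\mu_m(\xi)}{\xi+z},
$$

so that $X=t_m(\nu_m)$. Dividing $\Xi$ by $m$, we find that for each $z>0$,

$$
z\,t_m(z)^2+\alpha\,t_m(z)+2b\int\frac{\xi\,d\mu_m(\xi)}{(\xi+z)(\xi+\nu_m)^2}\to1\tag{12}
$$

in probability.

If $\tau=0$, the density vanishes to all orders at $\lambda_i=0$, and we may also use the constant field $(1,\dots,1)$. It gives

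$$
2\beta\,\mathbb E_b\sum_i\lambda_i^{-2}\le m+\mathbb E_b\sum_i\lambda_i^{-1}.
$$

Since $\lambda^{-1}\le\beta\lambda^{-2}+1/(4\beta)$ and $\beta\to\infty$, this implies $\mathbb E_b\int\xi^{-2}d\mu_m\le2/b$ for large $m$.

*Step 2: passing to a limit.* Suppose that $X$ does not converge to $\varphi(b)$ in probability. Then along a subsequence we can pick outcomes for which $X$ stays away from $\varphi(b)$ and (12) holds for every rational $z>0$. If $\tau=0$, we can also keep $\int\xi^{-2}d\mu_m$ bounded.

By (12), $\limsup t_m(z)\le z^{-1/2}$. Since $\int_{\xi>z}(1+\xi)^{-1}d\mu_m\le2t_m(z)$, the measures $(1+\xi)^{-1}\mu_m$ are bounded and tight. Pass to a weak limit $(1+\xi)^{-1}\mu$, and let $t(z)=\int(\xi+z)^{-1}d\mu$. Then $X\to t(\nu)$ and

$$
z\,t(z)^2+\alpha\,t(z)+2b\int\frac{\xi\,d\mu(\xi)}{(\xi+z)(\xi+\nu)^2}=1 .\tag{13}
$$

When $\tau=0$, the bound on $\int\xi^{-2}d\mu_m$ justifies both limits and shows that $t(0)<\infty$. Equation (13) extends analytically to $\mathbb C\setminus(-\infty,0]$. We reach a contradiction by showing that it forces $t(\nu)=\varphi(b)$.

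*Step 3: solving (13).* By partial fractions, the integral in (13) equals $(c_1+c_2z-z\,t(z))/(z-\nu)^2$ for real constants $c_1,c_2$. Define

$$
y(z)=t(z)+\frac\alpha{2z}-\frac b{(z-\nu)^2}.
$$

Completing the square in (13) gives

$$
y(z)^2=\frac{H(z)}{z^2(z-\nu)^4},
$$

where $H$ is a real monic polynomial of degree five.

Consider a component of the set $\{\xi>0:H(-\xi)>0\}$. By Stieltjes inversion, $\mu$ has no mass there. On that interval,

$$
y(-\xi)=\int\frac{d\mu(\xi')}{\xi'-\xi}-\frac\alpha{2\xi}-\frac b{(\xi+\nu)^2}
$$

is strictly increasing. It tends to zero at any endpoint in $(0,\infty)$, so the interval cannot have two such endpoints. The interval is bounded, because $H(-\xi)\to-\infty$. Hence the set equals $(0,a)$ for some $a\ge0$.

Every negative zero of $H$ other than $-a$ therefore has even multiplicity. So does every zero outside $(-\infty,0]$, where $H$ is the square of a holomorphic function. If $a>0$, then $H$ changes sign at $-a$. As the degree of $H$ is odd, in all cases $H(z)=(z+a)H_1(z)^2$ with $H_1$ a monic quadratic. Thus

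$$
t(z)=\sqrt{z+a}\;\frac{H_1(z)}{z(z-\nu)^2}-\frac\alpha{2z}+\frac b{(z-\nu)^2},\tag{14}
$$

where the sign of the root is fixed by $t(z)>0$ for large $z$.

Let $\nu>0$. Since $t$ has no pole at $\nu$, there is a number $\theta$ such that

$$
\frac{H_1(z)}{z(z-\nu)^2}=\frac\theta z-\frac{b}{(a+\nu)^{1/2}(z-\nu)^2}+\frac b{2(a+\nu)^{3/2}(z-\nu)} .\tag{15}
$$

Equation (13) gives $z\,t(z)\to0$ as $z\downarrow0$, so $2\theta\sqrt a=\alpha$. This shows that $\theta\ge0$ if $a>0$. If $a=0$, then $\sqrt z\,t(z)\to\theta$, and again $\theta\ge0$.

Let $\nu=0$. Then $t$ is bounded near zero. This forces $a>0$, since half-integer powers of $z$ cannot cancel $b/z^2$ in (14). Cancelling the pole at zero gives (15) again, with $2\theta\sqrt a=\alpha$.

In both cases $H_1$ is monic, so $\theta+\frac b2(a+\nu)^{-3/2}=1$. Hence $(\sqrt a,\theta)$ is the point of the curve with parameter $b$. Finally, expanding (14) at $z=\nu$ gives

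$$
t(\nu)=\frac\theta{\sqrt a+\sqrt{a+\nu}}+\frac{3b}{8(a+\nu)^2}=\varphi(b).
$$

This proves the first assertion.

*Step 4: the Laplace transform.* Let $F_m(b)=-L^{-1}\log\mathbb Ee^{-bLX}\ge0$. For any $b,b'>0$,

$$
\mathbb E_be^{-(b'-b)LX}=e^{-L(F_m(b')-F_m(b))}.
$$

Restricting the expectation to the event that $X$ is close to $\varphi(b)$ gives $F_m(b')-F_m(b)\le(b'-b)\varphi(b)+o(1)$. The same inequality holds with $b$ and $b'$ exchanged. Riemann sums then give $F_m(b')-F_m(b)\to\int_b^{b'}\varphi$. By (5), it remains to show that $\limsup_mF_m(b)\to0$ as $b\downarrow0$.

The Wishart density is proportional to $(\det\mathbf W)^{(d-1)/2}e^{-\mathrm{Tr}\mathbf W/2}$. Restrict the expectation to $\mathbf W\succ w\mathbf I$ and shift the variable by $w\mathbf I$. Since $T_\tau\le T_0$, this gives

$$
\mathbb Ee^{-\beta T_\tau}\ge e^{-mw/2}\,\mathbb E\big[\det(\mathbf I+w\mathbf W^{-1})^{(d-1)/2}e^{-\beta T_w}\big].
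$$

For $d\ge1$ the determinant factor is at least one. For $d=0$ we use

$$
\mathbb E\det(w+\mathbf W)=\sum_j\binom mj\frac{m!}{j!}w^j\le m!\,e^{2\sqrt{mw}},\qquad \mathbb E\log\det\mathbf W=\sum_{i=1}^m\mathbb E\log\chi_i^2\ge\log m!-C\log m .
$$

These give $\mathbb E\log\det(\mathbf I+w\mathbf W^{-1})\le2\sqrt{mw}+C\log m$. With $w=zL/m$, Jensen's inequality and (11) now yield $F_m(b)\le z/2+b/\sqrt z+o(1)$ for all $d$. Take $z=b^{2/3}$. ∎

## Appendix C: Proof of Lemma 2

Let $a_1,\dots,a_r$ be the squared singular values of the matrix formed by the $r$ given rows. By rotation invariance, $\Lambda_r=e^{-\Phi(\mathbf a)}/\mathbb Ee^{-\Phi(\mathbf a)}$, where

$$
\Phi(\mathbf a)=-\log\mathbb E_{\mathbf B}\,e^{-\beta\,\mathrm{Tr}\,\mathbf R},\qquad \mathbf R=\big(\tau+\mathrm{diag}(a_1,\dots,a_r,0,\dots,0)+\mathbf B^\top\mathbf B\big)^{-1},
$$

and $\mathbf B$ is a $(K-r)\times m$ standard Gaussian matrix. Write $\langle\cdot\rangle$ for the expectation over $\mathbf B$ tilted by $e^{-\beta\mathrm{Tr}\mathbf R}$. Then $-\partial_i\Phi=\beta\langle(\mathbf R^2)_{ii}\rangle$. Nonnegativity of relative entropy gives $\beta\langle\mathrm{Tr}\,\mathbf R\rangle\le\Phi$.

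Fix $i\le r$. Let $\mathbf g$ be column $i$ of $\mathbf B$, and let $\mathbf B'$ consist of the other columns. Let $\mathbf M\succeq\mathbf B'^\top\mathbf B'$ be $\mathbf R^{-1}$ with row and column $i$ deleted. The Schur complement

$$
\varsigma=\tau+a_i+\mathbf g^\top(\mathbf I-\mathbf B'\mathbf M^{-1}\mathbf B'^\top)\mathbf g
$$

is at least $a_i$. Block inversion gives

$$
\mathrm{Tr}\,\mathbf R=\mathrm{Tr}\,\mathbf M^{-1}+\zeta,\qquad(\mathbf R^2)_{ii}=\frac\zeta\varsigma,\qquad\zeta=\frac{1+\|\mathbf M^{-1}\mathbf B'^\top\mathbf g\|^2}\varsigma .
$$

Given $\mathbf B'$, the untilted mean of $\zeta$ is at most $(1+\mathrm{Tr}\,\mathbf M^{-1})/a_i$. The conditional tilt is $e^{-\beta\zeta}$, which can only lower this mean. Hence $\langle(\mathbf R^2)_{ii}\rangle\le(1+\langle\mathrm{Tr}\,\mathbf R\rangle)/a_i^2$, and

$$
0\le-\partial_i\Phi\le(\beta+\Phi)/a_i^2 .\tag{16}
$$

Put $a_*=\gamma^2m/16$. Let $\tilde\Phi(\mathbf a)$ be the value of $\Phi$ at the point with coordinates $\max\{a_i,a_*\}$. By (16), $\tilde\Phi\le\Phi$. By (F2), $\tilde\Phi=\Phi$ except with probability $e^{-\gamma^2m/32}$.

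Again by (16), $\log(\beta+\Phi)$ varies by at most $r/a_*\le16/\gamma^2$ on $[a_*,\infty)^r$. Lemma 1 gives $\mathbb Ee^{-\tilde\Phi}\ge\mathbb Ee^{-\Phi}=e^{-O(L)}$, so $\inf\tilde\Phi=O(L)$. Since $\beta=o(L)$, it follows that $\beta+\tilde\Phi\le CL$ everywhere.

Consequently, the derivative of $\tilde\Phi$ in each singular value $\sqrt{a_i}$ is at most $CLm^{-3/2}$ in absolute value. The vector of singular values is $1$-Lipschitz in Frobenius norm. So $\tilde\Phi$ is a $\lambda$-Lipschitz function of the $r$ rows, with

$$
\lambda^2=CrL^2/m^3=O(\log^2m).
$$

By (F1),

$$
\mathbb Ee^{-2\Phi}\le\mathbb Ee^{-2\tilde\Phi}\le e^{-2\mathbb E\tilde\Phi+2\lambda^2}.
$$

By the Jensen and Cauchy–Schwarz inequalities,

$$
\mathbb Ee^{-\Phi}\ge\mathbb Ee^{-\tilde\Phi}-\mathbb E\big[e^{-\tilde\Phi}\,\mathbb 1\{\tilde\Phi\ne\Phi\}\big]\ge e^{-\mathbb E\tilde\Phi}\big(1-e^{\lambda^2-\gamma^2m/64}\big).
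$$

Dividing gives $\mathbb E\Lambda_r^2\le(1+o(1))e^{2\lambda^2}$. ∎

## Appendix D: Proof of Lemma 3

Define

$$
f_i(z)=z+z\,\mathrm{Tr}\Big(z+\sum_{j\le i}\mathbf a_j\mathbf a_j^\top\Big)^{-1}-(N-i)=z+\sum_\lambda\frac z{z+\lambda},
$$

where $\lambda$ runs over the $i$ eigenvalues of the Gram matrix of $\mathbf a_1,\dots,\mathbf a_i$. This function is increasing and concave, and $z^2f_i'(z)$ is increasing. Put $\delta_i=f_i(z_i)-D_0$, so that $\delta_0=0$. We show that $\delta_i=o(D)$ for all $i$.

Suppose that $|\delta_{i-1}|\le c_0D/4$. Abbreviate $z_i,v_i,s_i,\mathbf C_i,\mathbf a_i$ by $z,v,s,\mathbf C,\mathbf a$, and let

$$
V=zf_{i-1}'(z)=z+\mathrm{Tr}(\mathbf C-\mathbf C^2)\le f_{i-1}(z)\le2D .
$$

Since $z_{i-1}=z(1+1/v)$, the properties of $f_{i-1}$ give

$$
f_{i-1}(z_{i-1})-f_{i-1}(z)=V/v+O(D/v^2).\tag{17}
$$

The Sherman–Morrison formula gives

$$
f_i(z)-f_{i-1}(z)=\frac{z+\mathbf a^\top(\mathbf C-\mathbf C^2)\mathbf a}{z+\mathbf a^\top\mathbf C\mathbf a}\in[0,1].\tag{18}
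$$

The numerator in (18) is $V+O(\sqrt{sD}+s)$. For the denominator, note that

$$
z+\mathrm{Tr}\,\mathbf C=f_{i-1}(z)+N-i+1=v+\delta_{i-1}+O(1)\in[v/2,2v].
$$

If $s\le v/200$, the denominator is at least $v/4$ and equals $v+O(|\delta_{i-1}|+1+\sqrt{sv})$. If $s>v/200$, then both (18) and $V/v$ are $O(1)=O(s/v)$. Subtract (17) from (18) and use $v\ge c_0D$. In either case,

$$
|\delta_i|\le\Big(1+\frac{CD}{v_i^2}\Big)|\delta_{i-1}|+\frac{CD}{v_i^2}+C\,\frac{\sqrt{s_iD}+s_i}{v_i}.\tag{19}
$$

We have $\sum_iD/v_i^2=O(1)$. By (8) and the Cauchy–Schwarz inequality within each block,

$$
\sum_i\frac{\sqrt{s_iD}+s_i}{v_i}\le\sum_U\Big(\sqrt{2D(p+q/U)}+p+\frac qU\Big)\le C\Big((\sqrt{pD}+p)\log m+\sqrt q+\frac qD\Big)=o(D).
$$

Iterating (19) therefore gives $\delta_i=o(D)$ uniformly in $i$. For large $m$ this also maintains the hypothesis $|\delta_{i-1}|\le c_0D/4$.

At the last step $z_{N'}=w$. Reading by rows, $f_{N'}(w)=w+wT_w+d$ and $D_0=D$. Reading by columns, $f_{N'}(w)=w+wT_w$ and $D_0=D-d$. In both cases

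$$
wT_w=D-d-w+o(D).
$$

By (6), $D-d-w=wm/D=(D-d)m/(m+D)$, which is of order $D$. Hence $T_w=(1+o(1))\,m/D$. ∎
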